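# An averaging proof of full-dimensionality for the Graphical TSP with edge upgrades

Claude

*Autonomous unpublished manuscript*

**Keywords:** GTSP, Edge upgrading, Polytope, Even subgraphs

**Abstract.** In the Upgrading Graphical Traveling Salesman Problem, a budget can be spent on making edges cheaper before a tour is chosen. Landete, Plana, Sainz-Pardo and Sanchis showed that, for a connected graph and with the budget constraint removed, the polytope of solutions is full-dimensional exactly when the graph is 3-edge connected. We prove this theorem in a few lines by averaging over even subgraphs. The proof treats any number of upgrade levels directly and needs neither Menger's theorem nor a rank computation. For the same relaxed polytope on a 3-edge connected graph, we also give short proofs that the trivial, connectivity, parity and $p$-connectivity inequalities induce facets, under connectivity conditions stated for each family.

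## 1. Introduction

The operator of a transportation network can often pay to improve a connection before deciding how to route a vehicle. Models that combine the two decisions go back at least to Fulkerson and Harding (1977) and Paik and Sahni (1995). Landete et al. (2023) studied upgrades in the Graphical Traveling Salesman Problem (GTSP) of Fleischmann (1985) and Cornuéjols et al. (1985), which asks for a cheapest closed walk through all the vertices of a graph.

Their polyhedral analysis rests on one result, their Theorem 2: without the budget constraint, the polytope of solutions is full-dimensional if and only if the graph is 3-edge connected. They prove it in two stages. For a single upgrade level, they join the ends of each edge by two further edge-disjoint paths, which exist by Menger's theorem, and compare the three resulting cycles. They then pass to several levels by computing the rank of a block matrix of affinely independent tours.

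Related dimension formulas are known for cycles. Barahona and Grötschel (1986) found the dimension of the cycle polytope of a binary matroid, and Goddyn (1993) described the linear span of the cycles of a graph. Lovász and Seress (1993) studied the lattices generated by the cocycles of binary matroids. For 3-edge connected graphs, Averkov et al. (2020, Lemma 3.1) give a short proof that the cycles span the whole space, again from Menger's theorem and three cycles. Bruckamp et al. (2024, Theorem 2.6) obtain the dimension of the 2-edge connected subgraph polytope by subtracting incidence vectors of such subgraphs.

In this work we replace both stages of the proof of Landete et al. by one average. In a connected bridgeless graph, traverse an even subgraph once and all the other edges twice. On average, each edge is traversed once half of the time and twice half of the time. Doing this in $G$ and in $G\setminus\{e\}$ and subtracting isolates the edge $e$. Beyond the parity of cuts, the only graph theory needed is that an edge which is not a bridge lies on a cycle.

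The ingredients have precedents. Tours that traverse a cycle once and the rest twice, and the comparison of the doubled graph with the doubled graph minus an edge, appear in Landete et al. (2023). The halving property is the standard fact that a nonzero coordinate of a binary linear code is balanced (MacWilliams and Sloane, 1977), and sums over all codewords are a familiar tool for codes and binary matroids. Lifting facets from a shrunk graph, which we do later, is also classical for the GTSP (Naddef and Rinaldi, 1991). Our contribution is the short proofs obtained by combining these ideas. None of the results cited above is used in them.

Section 2 fixes the model and the notation. Section 3 opens with the complete proof of the dimension theorem and then applies the same ideas to facets. Section 4 contains our conclusions.

## 2. The problem

Let $G=(V,E)$ be a connected undirected graph, with parallel edges allowed, and let $K\ge1$ be the number of upgrade levels. For $S,S'\subseteq V$, we write $(S:S')$ for the edges joining $S$ to $S'$, $\delta(S)=(S:V\setminus S)$ for a cut-set, $E(S)$ for the edges inside $S$, and $G(S)=(S,E(S))$. For a vector $q$ and an edge set $F$, put $q(F)=\sum_{e\in F}q_e$. A graph is *$\ell$-edge connected* if it stays connected whenever fewer than $\ell$ edges are deleted. A single vertex has this property for every $\ell$.

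The binary variable $x_e^k$ (respectively $y_e^k$) equals 1 when edge $e$ is at level $k$ and is traversed exactly once (respectively twice). Throughout,
$$x=\sum_{k=1}^K x^k,\qquad y=\sum_{k=1}^K y^k .$$
The Upgrading GTSP minimizes the traversal cost subject to a budget constraint and to
$$(x+2y)(\delta(\{i\}))\equiv0\pmod 2,\qquad i\in V,\tag{1}$$
$$(x+2y)(\delta(S))\ge2,\qquad \emptyset\ne S\subsetneq V,\tag{2}$$
$$x_e+y_e\le1,\qquad e\in E.\tag{3}$$
The relaxed problem, RU-GTSP, omits the budget constraint. Its *solutions* are the binary vectors satisfying (1)–(3), and their convex hull is the polytope $\text{RU-GTSP}(G)\subseteq\mathbb R^{2K|E|}$. For $K=1$ we denote it by $\text{GTSP}(G)$.

An edge set is *even* if every vertex is incident with an even number of its edges. Even sets are closed under the symmetric difference $\triangle$, and they meet every cut-set in an even number of edges.

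A *tour* is a pair $(C,D)$ of disjoint edge sets such that $C$ is even and $(V,C\cup D)$ is connected. The edges of $C$ are traversed once, and those of $D$ are *doubled*. The solutions of (1)–(3) are precisely the tours with a level assigned to each edge used.

## 3. The polytope of solutions

**Lemma 1.** *If an edge lies on a cycle $Q\subseteq H\subseteq E$, then it belongs to exactly half of the even subsets of $H$.*

**Proof.** The involution $C\mapsto C\triangle Q$ exchanges the even subsets that contain the edge with those that do not. ♦

**Theorem 1** (Landete et al., 2023, Theorem 2). *For every connected graph $G$ and every $K\ge1$, $\dim\text{RU-GTSP}(G)=2K|E|$ if and only if $G$ is 3-edge connected.*

**Proof.** If $G$ is not 3-edge connected, it has a cut-set $\{e\}$ or $\{e,f\}$. By parity, all solutions satisfy $x_e=0$ in the first case and $x_e=x_f$ in the second.

Now let $G$ be 3-edge connected, and suppose that all solutions satisfy $\sum_k(a^kx^k+b^ky^k)=c$. Fix a level $k$ and an edge $e$, and let $H$ be either $E$ or $E\setminus\{e\}$. In both cases $(V,H)$ is connected and has no bridge. For each even $C\subseteq H$, the tour $(C,H\setminus C)$ with all its edges at level $k$ gives
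$$a^k(C)+b^k(H\setminus C)=c .$$
Taking $C=\emptyset$, and then averaging over all $C$ by Lemma 1, we get
$$b^k(H)=c,\qquad a^k(H)+b^k(H)=2c .$$
These equations hold for both choices of $H$. Subtracting gives $b_e^k=0$ and $a_e^k+b_e^k=0$. Hence all the coefficients vanish, and no hyperplane contains the polytope. ♦

This completes the proof of the main theorem. The case $K=1$ is Theorem 1 of Landete et al. (2023).

The rest of the section concerns facets, and **from now on $G$ is 3-edge connected**. A solution is *tight* for an inequality if it satisfies it with equality. Since the polytope is full-dimensional, a valid inequality $\varphi\ge\alpha$ with $\varphi\neq0$ induces a facet if and only if every equation satisfied by all tight solutions is a multiple of $\varphi=\alpha$.

The facet results below, with their cases $K=1$, correspond to Theorems 3–11, 13, 14 and 16 of Landete et al. (2023).

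**Theorem 2.** *Let $G$ be 3-edge connected, $e$ an edge and $k$ a level. The inequalities $x_e+y_e\le1$ and $y_e^k\ge0$ induce facets of $\text{RU-GTSP}(G)$. The inequality $x_e^k\ge0$ induces a facet if and only if $K\ge2$ or $G\setminus\{e\}$ is 3-edge connected.*

**Proof.** The solutions used in the proof of Theorem 1 affinely span $\mathbb R^{2K|E|}$. It therefore suffices to find an affine map onto the relevant hyperplane that sends them to solutions.

- For $x_e+y_e\le1$, add $1-x_e-y_e$ to $y_e^1$. This doubles $e$ if it was unused and changes nothing otherwise.
- For $y_e^k\ge0$, set $y_e^k$ to zero. Each of our solutions omits at most one edge, so its image omits at most two and is still connected.
- For $x_e^k\ge0$ with $K\ge2$, choose $k'\ne k$, add $x_e^k$ to $x_e^{k'}$ and set $x_e^k$ to zero. At most the level of $e$ changes.

It remains to consider $x_e\ge0$ when $K=1$. If $G\setminus\{e\}$ is 3-edge connected, its tours span the subspace $x_e=y_e=0$ by Theorem 1. Together with the tour $(\emptyset,E)$, they span the hyperplane $x_e=0$. Otherwise $G$ has a cut-set $\{e,f,g\}$, and all tight tours also satisfy $x_f=x_g$. ♦

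The next two lemmas reduce the remaining facet proofs to one level and to a shrunk graph.

**Lemma 2.** *Suppose that $\varphi(x,y)\ge\alpha$ induces a facet of $\text{GTSP}(G)$, and that its hyperplane is not of the form $x_e=0$ or $y_e=0$. Then $\varphi(\sum_kx^k,\sum_ky^k)\ge\alpha$ induces a facet of $\text{RU-GTSP}(G)$.*

**Proof.** Validity is clear. Consider an equation satisfied by all tight solutions. By hypothesis, each variable $x_e$ or $y_e$ equals 1 in some tight tour. Changing the level of $e$ preserves tightness, so the coefficients of the equation do not depend on the level. It is thus an equation in $(x,y)$ that holds on the given facet, and hence a multiple of $\varphi=\alpha$. ♦

Given a partition $S_0,\dots,S_p$ of $V$ with $p\ge1$, put $H=\bigcup_iE(S_i)$. Let $\bar G$ be the graph obtained by shrinking each $S_i$ to a vertex $s_i$. Its edge set is $\bar E=E\setminus H$, and it is again 3-edge connected.

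**Lemma 3.** *Let $\varphi\ge\alpha$ induce a facet of $\text{GTSP}(\bar G)$. With zero coefficients on $H$, it induces a facet of $\text{GTSP}(G)$ in each of the following cases:*

*(i) every $G(S_i)$ is 3-edge connected;*

*(ii) $p=1$, both $G(S_0)$ and $G(S_1)$ are 2-edge connected, and for all distinct $g,h\in\bar E$ there are tight tours $(\bar C,\bar D)$ and $(\bar C',\bar D')$ of $\bar G$ with $\bar C\triangle\bar C'=\{g,h\}$.*

**Proof.** A tour of $G$ restricts to a tour of $\bar G$, so the inequality is valid. Let $ax+by=c$ hold for all tight tours of $G$.

Let $L$ be $H$, or $H$ minus one edge, so that $L$ connects each $S_i$. An *$L$-extension* of a tight tour $(\bar C,\bar D)$ of $\bar G$ is a tour of $G$ that agrees with it on $\bar E$ and uses, within $H$, exactly the edges of $L$. Every $L$-extension is tight.

Such an extension exists. Indeed, each $S_i$ contains an even number of vertices of odd degree in $\bar C$. Join them in pairs by paths in $L$, and let $J$ be the symmetric difference of $\bar C$ and all these paths. Then $J$ is even, and we traverse $J$ once and $\bar D\cup(L\setminus J)$ twice.

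Replacing $J$ by $J\triangle Z$, for any even $Z\subseteq L$, gives another $L$-extension. If every edge of $L$ lies on a cycle in $L$, averaging over $Z$ by Lemma 1 gives
$$a(\bar C)+b(\bar D)+\tfrac12(a+b)(L)=c.\tag{4}$$

Take first $L=H$. By (4), $a(\bar C)+b(\bar D)$ is constant on the tight tours of $\bar G$, so the restriction of $ax+by$ to $\bar E$ is a multiple of $\varphi$. After subtracting that multiple of $\varphi=\alpha$, we may assume that $a$ and $b$ vanish on $\bar E$. Then $(a+b)(H)=2c$.

Now fix $e\in H$ and take $L=H\setminus\{e\}$. Doubling $e$ in an $L$-extension keeps it tight, so $b_e=0$. It suffices to prove
$$(a+b)(L)=2c,\tag{5}$$
for then $a_e=0$. As $e$ is arbitrary, $a$, $b$ and $c$ will all vanish. In case (i), equation (5) follows from (4).

In case (ii), say $e=uv\in E(S_0)$. We first find distinct $g,h\in\bar E$ such that every edge of $L$ lies on a cycle in $L\cup\{g,h\}$. If $G(S_0)\setminus\{e\}$ has no bridge, any pair will do. Otherwise each of its bridges separates $u$ from $v$, because $G(S_0)$ has no bridge. Its 2-edge connected components therefore form a chain, with end components $U\ni u$ and $W\ni v$.

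Exactly two edges of $G(S_0)$ leave $U$, namely $e$ and one bridge. Since $G$ is 3-edge connected, some $g\in\bar E$ has an end in $U$. Likewise, some $h\in\bar E$ has an end in $W$. A path between these two ends in $G(S_0)\setminus\{e\}$ contains all the bridges, and $g$, $h$ and a path in $G(S_1)$ close it to a cycle. The other edges of $L$ already lie on cycles in $L$.

Take the two tight tours that (ii) provides for $g,h$, and construct $J$ from the first one. An even set $Z\subseteq L\cup\{g,h\}$ contains both or neither of $g,h$. Hence $J\triangle Z$ is the set of edges traversed once in an $L$-extension of one of the two tours. Since $a$ and $b$ vanish on $\bar E$, averaging over $Z$ by Lemma 1 gives (5). ♦

**Theorem 3.** *The connectivity inequality (2) induces a facet of $\text{RU-GTSP}(G)$ if $G$ is 3-edge connected and $G(S)$ and $G(V\setminus S)$ are 2-edge connected.*

**Proof.** Shrink $S$ and $V\setminus S$, so that $\bar G$ consists of at least three parallel edges. Its tight tours are $(\emptyset,\{g\})$ and $(\{g,h\},\emptyset)$, for $g\ne h$. An equation $ax+by=c$ satisfied by all of them has $b_g=c$ and $a_g+a_h=c$. As there are at least three edges, $a_g=c/2$ for every $g$. Thus (2) induces a facet of $\text{GTSP}(\bar G)$. The same tours verify condition (ii) of Lemma 3, and Lemma 2 finishes the proof. ♦

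### 3.1. Parity inequalities

For $F\subseteq\delta(S)$ with $|F|$ odd, the *parity inequality* is
$$x(\delta(S)\setminus F)-x(F)\ge1-|F|.\tag{6}$$
It derives from the cocircuit inequalities of Barahona and Grötschel (1986); see also Corberán et al. (2013). For a tour $(C,D)$, it says that $|(C\cap\delta(S))\triangle F|\ge1$. It is valid because $|C\cap\delta(S)|$ is even.

**Theorem 4.** *The parity inequality (6) induces a facet of $\text{RU-GTSP}(G)$ if $G$ is 3-edge connected and $G(S)$ and $G(V\setminus S)$ are 2-edge connected.*

**Proof.** Shrink $S$ and $V\setminus S$. For $g\in\bar E$, put $C_g=F\triangle\{g\}$. The tours $(C_g,\bar E\setminus C_g)$ of $\bar G$ are tight. Each edge is doubled in at least one of them, and deleting it from that tour leaves a tight tour. Hence an equation $ax+by=c$ satisfied by all tight tours of $\bar G$ has $b=0$, and $a(C_g)=c$ for every $g$.

With $\lambda=c-a(F)$, this gives $a_g=\lambda$ for $g\notin F$, $a_g=-\lambda$ for $g\in F$, and $c=\lambda(1-|F|)$. Thus (6) induces a facet of $\text{GTSP}(\bar G)$. Since $C_g\triangle C_h=\{g,h\}$, Lemma 3(ii) applies. So does Lemma 2, because (6) has at least three nonzero coefficients. ♦

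**Remark 1.** The proof includes the case $|F|=1$. There the right-hand side of (6) is zero, so the lifting result of Landete et al. (2023, Theorem 7) does not apply as stated.

### 3.2. $p$-connectivity inequalities

For a partition $S_0,\dots,S_p$ of $V$, the *$p$-connectivity inequality*, adapted by Landete et al. (2023) from Corberán et al. (2013), is
$$(x+2y)(\delta(S_0))+2\sum_{1\le r<t\le p}(x+y)(S_r:S_t)\ge2p.\tag{7}$$
To see that it is valid, suppose that a tour uses $m$ edges of $\bar G$ not incident with $s_0$. These edges split $s_1,\dots,s_p$ into at least $p-m$ components, and the tour passes at least twice between each component and $s_0$. The left-hand side is therefore at least $2(p-m)+2m$.

**Theorem 5.** *Inequality (7) induces a facet of $\text{RU-GTSP}(G)$ if $G$ and all of $G(S_0),\dots,G(S_p)$ are 3-edge connected, $|(S_0:S_i)|\ge2$ for $i=1,\dots,p$, and $G(V\setminus S_0)$ is connected.*

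**Proof.** The case $p=1$ is contained in Theorem 3, so let $p\ge2$. By Lemmas 2 and 3(i), it suffices to work in $\text{GTSP}(\bar G)$. Call the edges at $s_0$ *spokes* and the others *inner edges*. A *star* consists of one spoke at each of $s_1,\dots,s_p$. Every $s_i$ with $i\ge1$ is incident with an inner edge. Let $ax+by=c$ hold for all tight tours.

Every doubled spanning tree is tight. Exchanging a spoke $g$ of a star at $s_i$ for an inner edge $e$ at $s_i$ gives $b_g=b_e$. Since $\bar G-s_0$ is connected, $b$ is a constant $2\lambda$, and $c=2\lambda p$.

Let $e=s_is_j$ be an inner edge, and let $g,h$ be spokes at $s_i,s_j$. In a doubled star, replace the spokes at $s_i$ and $s_j$ by one traversal of the triangle $g,e,h$. The tour stays tight, so
$$a_g+a_e+a_h=4\lambda .$$
In particular, all the spokes at $s_i$ have the same $a$-coefficient. Replacing the doubled spoke of a star at $s_i$ by two distinct spokes at $s_i$, each traversed once, shows that this coefficient is $\lambda$. Hence $a_e=2\lambda$, and the equation is $\lambda$ times the equality form of (7). ♦

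**Remark 2.** The statement of Theorem 16 in Landete et al. (2023) imposes 3-edge connectivity on $G(S_i)$ only for $i\ge1$, but its proof uses it for $i=0$ too. Some condition on $S_0$ is necessary. Take $K_{4,3}$ and add a triangle on the side with three vertices. Let $S_0$ be the other side, and let $S_1,S_2,S_3$ be the vertices of the triangle. All the other hypotheses hold, but every tour crosses $\delta(S_0)$ at least eight times while $2p=6$, so no tour is tight.

## 4. Conclusions

The dimension theorem for the relaxed Upgrading GTSP follows from averaging over the even subgraphs of $G$ and of $G\setminus\{e\}$. The role of 3-edge connectivity is simply to keep both graphs connected and bridgeless. Under the stated conditions on the parts, the same average reduces the facet proofs for the connectivity, parity and $p$-connectivity inequalities to short computations on a shrunk graph. All these results concern the polytope without the budget constraint, and we make no claim about the dimension or the facets when that constraint is present.
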